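# The price of long data strings in a binary game of chance: phase transition and exact exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** A record of past outcomes helps a bettor only if it reveals something that rival bets do not already reflect. We work out how this limits the price of data in a Bayes–Nash version of the pot-sharing game of Gamberi, Annibale and Vivo. In this game $N$ players bet on a coin whose bias has a symmetric prior, with density bounded above and below on $[-\beta,\beta]$. Each player holds, with probability $c$, an independent string of $r$ past tosses. As $r\to\infty$, the price of a string undergoes a sharp transition at an explicit threshold $s=s(N,c)$. It has a positive limit if $\beta>s$, is of order $1/r$ if $\beta=s$, and is exponentially small if $\beta<s$. In the last phase we find the exact exponent when $c\le1/4$, when $c<1$ and $N$ is large, or when $\beta$ is close to $s$. The price is then $e^{-2rI+o(r)}$, while exact knowledge of the bias is worth $e^{-rI+o(r)}$. The rate $I$ is an explicit integral arising from a free-boundary problem. Its ratio to the Chernoff exponent tends to $\pi^2/4$ at the transition. The proof rests on a Bernstein–Walsh theorem for $[0,1]$-valued estimators built from $r$ coin tosses.

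## I. Introduction

Information that everybody acts upon is worth nothing. This principle lies behind the efficient market hypothesis, and every vendor of data has to reckon with it. A longer price history or racing record makes each customer a better forecaster, but it also improves that customer's competitors. To price data in a competitive setting, one must know how much value survives this effect.

Gamberi, Annibale and Vivo [1] proposed a minimal game in which to ask what a string of data should cost. Players pay a fee and bet on a coin of unknown bias, and the winners divide the fees. They computed ask and bid prices for a single sale of past outcomes, with each party following a prescribed betting rule. Among the open directions, they listed games with several informed players and the feedback between them.

Here we let any player buy data and require all bets to be best responses. We then determine the price of a long string. The informed players push the odds towards the true probabilities, and the uninformed pull them towards one half. If the informed are too few to correct the odds for the most biased coins, data keep a positive price. If they are numerous enough, the price collapses.

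One might expect the speed of this collapse to be set by the probability of a misleading sample, as in the classical theory of the demand for information. It is not. Only the *average* bet of the informed players enters the odds, so errors made on rare samples can be cancelled by small adjustments on common ones. The equilibrium performs this cancellation at the best possible exponential rate. That rate is governed by an electrostatic problem in the complex plane of the bias, which we solve explicitly.

Section II reviews earlier work and Section III defines the game. Section IV states the results with their hypotheses. Section V solves the approximation problem, and Section VI deduces the price. Section VII concludes. The Appendices contain the technical constructions.

## II. Related Works

The erosion of the value of information by its use goes back to Grossman and Stiglitz [2]. The sale of information to competitors is studied in [3,4], and privately informed betting in a common pool in [5]. Berg, Marsili, Rustichini and Zecchina [6] found a transition to an efficient phase in a market with many informed agents. The existence of an efficient phase is therefore to be expected. Our contribution is the behaviour of the price on its boundary and inside it.

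Moscarini and Smith [7] showed that, for one decision maker with finitely many states and actions, the marginal value of a sample decays at a Chernoff rate. Frick, Iijima and Ishii [8] showed that the same kind of index governs common learning and welfare in coordination games. Our game has a continuum of states and players who compete, and a different exponent appears.

Our approximation problem belongs to the theory of Bernoulli factories, which simulate an $f(\rho)$-coin from a $\rho$-coin [9]. The closest result is that of Nacu and Peres [10], who proved that simulation with exponential tails corresponds to real analyticity of $f$. Truncating their algorithm gives exponentially small bias from $r$ tosses, but does not identify the best exponent. Power-law rates are characterized by Holtz, Nazarov and Peres [11] and by Taylor [12]. Bounded unbiased estimators with a random sample size are constructed in [13]. For unconstrained polynomials, the exact geometric rate is given by the Bernstein–Walsh theorem [14]. We know of no earlier counterpart for Bernstein coefficients confined to $[0,1]$.

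Several of our tools are borrowed. Potential functions for congestion games go back to Rosenthal [15]. Obstacle problems and Hörmander's estimate [16] are standard in the study of weighted polynomials and Coulomb gases [17,18], and almost analytic cutoffs are a classical device. The free boundary is found by the hodograph method of seepage theory [19].

## III. The Data-Trading Game in Equilibrium

### A. Betting with purchased strings

A coin shows Heads with probability $\rho=(1+v)/2$. The bias $v$ is drawn from a prior $\mu$ on $K=[-\beta,\beta]$, where $0<\beta\le1$. We assume throughout that $\mu$ has an even density lying between two positive constants on $K$.

Each of $N\ge2$ risk-neutral players pays a unit fee and bets on the next toss. As in [1], the winners share the pot equally, and the pot is lost if nobody wins.

Before betting, each player independently and privately buys a string of $r$ past tosses with probability $c\in(0,1]$. The strings are disjoint parts of the seller's record, so they are independent given $v$. A string contains $h$ Heads with probability
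$$b_h(v)=\binom rh\Big(\frac{1+v}2\Big)^h\Big(\frac{1-v}2\Big)^{r-h}.$$
Every polynomial of degree at most $r$ can be written uniquely as $B_g=\sum_h g_hb_h$. We call the $g_h$ its *coefficients*.

A *strategy* is a vector $g\in[0,1]^{r+1}$, where $g_h$ is the probability that a buyer who sees $h$ Heads bets on Heads. Non-buyers bet by tossing a fair coin. Given $v$, each opponent therefore bets on Heads with probability
$$x=\frac{1-c}2+cy,\qquad y=B_g(v).$$

Put $F(x)=1+x+\dots+x^{N-1}$. A bet on Heads returns on average
$$\rho N\,\mathbb E\frac1{1+\mathrm{Bin}(N-1,x)}=\rho F(1-x),$$
and a bet on Tails returns $(1-\rho)F(x)$. The advantage of Heads is thus
$$\Delta(v,y)=\rho F(1-x)-(1-\rho)F(x)=\tfrac12S(y)\,[v-\tau(y)],\tag{1}$$
where
$$S(y)=F(x)+F(1-x),\qquad \tau(y)=\frac{F(x)-F(1-x)}{S(y)}.$$

From now on, $a$ and $C$ denote positive constants independent of $r$, which may change from line to line. Since $F'\ge1$ on $[0,1]$,
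$$-C\le\partial_y\Delta\le-a\qquad(|v|\le1,\ 0\le y\le1).\tag{2}$$

### B. Equilibrium price of a string

Let $m_h=\int b_h(v)\,\Delta(v,B_g(v))\,d\mu$. The strategy $g$ is a best response to itself exactly when
$$m_h>0\Rightarrow g_h=1,\qquad m_h<0\Rightarrow g_h=0.\tag{3}$$
These are the conditions for $g$ to maximize $\int d\mu(v)\int_0^{B_g(v)}\Delta(v,y)\,dy$ over the cube. By (2), this function is strictly concave, so (3) has exactly one solution. We write $y_r=B_g$ for the corresponding polynomial.

Uniqueness and the symmetry between Heads and Tails give $m_{r-h}=-m_h$. Hence $\sum_hm_h=0$, and tossing a fair coin is optimal for a non-buyer. A buyer's expected gain over a non-buyer is
$$\Psi_r=\int\big(y_r-\tfrac12\big)\Delta(v,y_r)\,d\mu=\tfrac12\sum_h|m_h|.\tag{4}$$
We call $\Psi_r$ the *price* of a string. At this price the purchases and bets together form a Bayes–Nash equilibrium, and for $c<1$ no other price supports them.

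A player who knew $v$ exactly, and faced the same opponents, would gain
$$\Lambda_r=\tfrac12\int|\Delta(v,y_r)|\,d\mu\tag{5}$$
over a non-buyer. This is the value of an unlimited record.

### C. Interim summary

The function $\tau$ is analytic with $\tau'>0$ on $[0,1]$. It maps this interval onto $[-s,s]$, where
$$s=s(N,c)=\frac{F(\frac{1+c}2)-F(\frac{1-c}2)}{F(\frac{1+c}2)+F(\frac{1-c}2)}<1.\tag{6}$$
Let $f_*=\tau^{-1}$, which is analytic near $[-s,s]$.

If the buyers could bet on Heads with probability exactly $f_*(v)$, the two bets would be equally good and data would be worthless. Thus $s$ is the largest bias that the buyers can neutralize. The price will be determined by how well a strategy can approximate $f_*$ on $K$.

## IV. Summary of Results

For $0<k<1$ and $0<p<1$, define
$$\omega(\xi)=\frac pk\sqrt{\frac{k^2-\xi^2}{1-\xi^2}},\qquad Z(\xi)=\frac1\pi\int_{-k}^k\frac{\operatorname{artanh}\omega(t)}{\xi-t}\,dt.\tag{7}$$
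Given $0<\beta<s<1$, we show that exactly one pair $(k,p)$ satisfies
$$Z(1)=\arcsin\beta,\qquad Z(k)=\arcsin s.\tag{8}$$
The exponent is
$$I(\beta,s)=\int_k^1|\omega(\xi)\,Z'(\xi)|\,d\xi.\tag{9}$$

**Theorem 1.** *Fix $N\ge2$, $c\in(0,1]$ and a prior as in Section III. Let $s=s(N,c)$, and let $r\to\infty$.*

- ***Persistent regime, $\beta>s$.*** *The price has a positive limit:*
$$\Psi_r\to\frac{S(1)}4\int(|v|-s)_+\,d\mu .$$

- ***Critical regime, $\beta=s$.*** *For all large $r$, $\;a/r\le\Psi_r\le C/r$.*

- ***Collapsed regime, $\beta<s$.*** *Both $\Psi_r$ and $\Lambda_r$ are $O(e^{-ar})$. Suppose also that at least one of the following holds:*

  *(A) $c\le1/4$;*

  *(B) $4\big(\frac{3+c}4\big)^{N+1}<1-c$;*

  *(C) $s-\beta$ is sufficiently small, depending on $N$ and $c$.*

  *Then*
$$\Psi_r=e^{-2rI(\beta,s)+o(r)},\qquad\Lambda_r=e^{-rI(\beta,s)+o(r)}.\tag{10}$$

Condition (B) holds for every $c<1$ once $N$ is large. For $c=1/2$ it requires $N\ge15$.

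*A transition in the number of players.* For $x>1/2$, the ratio $F(x)/F(1-x)$ increases with $N$. Hence $s(N,c)$ increases from $c/3$ at $N=2$ towards $c$. If $c/3<\beta<c$, the price is persistent below a critical number of players and collapses above it. The uniform prior of [1] has $\beta=1$ and is always in the persistent regime.

*Comparison with large deviations.* When $v=\beta$, the empirical bias of a string exceeds $s$ with probability $e^{-rI_{\rm Ch}+o(r)}$. Here $I_{\rm Ch}$ is the relative entropy of a coin of bias $s$ with respect to one of bias $\beta$. We prove that, as $\beta\uparrow s$,
$$I(\beta,s)\sim\frac{\pi^2}8\,\frac{(s-\beta)^2}{1-s^2}\sim\frac{\pi^2}4\,I_{\rm Ch}.\tag{11}$$

*Increasing returns.* Equation (10) gives $\Lambda_r=\Psi_r^{1/2+o(1)}$. An unlimited record is worth exponentially more than its first $r$ entries, even though those entries already locate the bias to within $O(r^{-1/2})$.

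*Exactly two informed players.* Suppose instead that two players hold independent strings of length $r$, and the other $N-2$ toss fair coins. In terms of the constants $C_N,D_N$ of [1], a bet on Heads returns $N\rho\,[C_Ny+D_N(1-y)]$. The advantage again has the form $\frac12S\,[v-\tau(y)]$, now with
$$S=N(C_N+D_N),\qquad\tau(y)=s(2y-1),\qquad s=\frac{D_N-C_N}{D_N+C_N}=\frac{2^N-N-1}{(N-1)(2^N-1)}.$$
Conditions (A)–(C) serve only to continue $f_*$ analytically, and here $f_*$ is linear. All conclusions of Theorem 1 therefore hold in this variant for every $N\ge2$, without those conditions.

Our second result does not refer to the game. For $f:K\to(0,1)$, let
$$E_r(f)=\min_{g\in[0,1]^{r+1}}\ \sup_K|B_g-f|.$$
This is the least worst-case bias of a $[0,1]$-valued estimator of $f(v)$ from $r$ tosses. Section V constructs from (7) a complex domain $\mathcal D(\beta,s)$ that meets the real axis in $(-s,s)$. It also constructs a compact set $\mathcal X(\beta,s)$ with $\mathcal D\subset\mathcal X\subset\{|v|\le s\}$.

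**Theorem 2.** *Let $0<\beta<s<1$ and $f:K\to(0,1)$.*

*(i) The bound $E_r(f)\le e^{-rI(\beta,s)+o(r)}$ holds if and only if $f$ extends holomorphically to $\mathcal D(\beta,s)$ with $0<f<1$ on $(-s,s)$.*

*(ii) Suppose that $f$ is holomorphic near $\mathcal X(\beta,s)$, that $0<f<1$ on $(-s,s)$, and that $f(s)=1$ and $f'(s)>0$. Then $E_r(f)=e^{-rI(\beta,s)+o(r)}$. The same holds with the $L^1(K)$ norm in place of the supremum.*

The domains $\mathcal D(\beta,s)$ thus play the role for bounded estimators that Bernstein's ellipses play for arbitrary polynomials.

## V. Calculation of the Exponent

### A. The potential

For complex $v$,
$$\sum_h|b_h(v)|=e^{r\Phi(v)},\qquad\Phi(v)=\log\frac{|1+v|+|1-v|}2.\tag{12}$$
The function $\Phi$ is subharmonic and Lipschitz, and it vanishes on $[-1,1]$. It also satisfies $\Phi\ge\frac12\log(1+|\operatorname{Im}v|^2)$.

We need the largest subharmonic function that lies below $\Phi$ everywhere and below $-I$ on $K$. Appendix A constructs it and proves the following.

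**Proposition 3.** *Let $0<\beta<s<1$. Equations (8) have a unique solution. The function $I$ is positive, continuous and strictly increasing in $s$, and it satisfies (11).*

*There are a bounded domain $\Omega$, with $\Omega\cap\mathbb R=(-s,s)$ and $\overline\Omega\cap\mathbb R=[-s,s]$, and a continuous subharmonic function $U$ on $\mathbb C$, such that:*

*(a) $U=-I$ on $K$, and $U$ is harmonic in $\Omega\setminus K$. Moreover $U<\Phi$ in $\Omega$ and $U=\Phi$ outside $\Omega$.*

*(b) The sets $\mathcal D=\{U<0\}$ and $\mathcal X=\{v\in\overline\Omega:U\le0\}$ lie in the disc $\{|v|\le s\}$, and $\mathcal D$ is connected. Also $\max_{\mathcal X}|\operatorname{Im}v|\to0$ as $\arcsin s-\arcsin\beta\to0$.*

*(c) If $\beta<s'<s$, then $\mathcal X(\beta,s')\subset\mathcal D(\beta,s)$. Every neighbourhood of $\mathcal X(\beta,s)$ contains $\mathcal X(\beta,s')$ for all $s'>s$ close enough to $s$.*

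### B. Two estimates for polynomials

The first estimate shows how far smallness on $K$ must spread.

**Lemma 4.** *Let $P$ have degree at most $r$ and coefficients bounded by $M$. If $|P|\le Me^{-rI}$ on $K$, then $|P|\le Me^{rU}$ on $\mathbb C$.*

*Proof.* The subharmonic function $r^{-1}\log(|P|/M)$ is at most $\Phi$ by (12), and at most $-I$ on $K$. Compare it with $U$ by the maximum principle in $\Omega\setminus K$. ∎

The second estimate, proved in Appendix B, shows that there is no further obstruction.

**Proposition 5.** *Let $f$ be holomorphic near $\mathcal X(\beta,s)$ and real on $[-s,s]$. There are real polynomials $P_r$ of degree at most $r$, with coefficients bounded uniformly in $r$, such that $P_r\to f$ on $[-s,s]$ and*
$$\sup_K|P_r-f|\le e^{-rI(\beta,s)+o(r)}.$$
*If $0<f<1$ on $[-s,s]$, the coefficients can be taken in $[\varepsilon,1-\varepsilon]$ for some fixed $\varepsilon>0$ and all large $r$.*

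### C. Proof of Theorem 2

(i) Suppose that $f$ extends as stated. By Proposition 3(c), Proposition 5 applies for every $s'\in(\beta,s)$. It gives $E_r(f)\le e^{-rI(\beta,s')+o(r)}$. Now let $s'\uparrow s$.

Conversely, assume the bound, and let $Y_r$ be optimal polynomials. A strategy for $r$ tosses is also one for $r+1$ tosses, since the last toss can be ignored. So $Y_{r+1}-Y_r$ has coefficients in $[-1,1]$ in degree $r+1$. Lemma 4 with $M=e^{o(r)}$ gives
$$|Y_{r+1}-Y_r|\le e^{(r+1)U+o(r)}.$$
Hence $Y_r$ converges geometrically on compact subsets of $\mathcal D$. Its limit is a holomorphic extension of $f$, with values in $[0,1]$ on $(-s,s)$.

Suppose that $f(v_0)=0$ for some $v_0\in(-s,s)$. Then $Y_r(v_0)=O(e^{-ar})$. For real $v$ near $v_0$, we have $b_h(v)\le e^{Cr|v-v_0|}b_h(v_0)$. Since the coefficients of $Y_r$ are nonnegative, $f$ vanishes near $v_0$. It then vanishes throughout $\mathcal D$, which is a contradiction. The value $1$ is excluded in the same way.

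(ii) The upper bound follows from (i). For the lower bound, take $s'>s$ so close to $s$ that $f$ is holomorphic near $\mathcal X(\beta,s')$. Let $I'$, $U'$ and $P_r$ be the objects associated with $(\beta,s')$. Pick $v_0\in(s,s')$ with $f(v_0)>1$. Then $U'(v_0)<0$.

Suppose that for infinitely many $r$ some strategy satisfies $\int_K|B_g-f|\,dv\le e^{-rI'}$. Every polynomial $P$ of degree at most $r$ obeys
$$\sup_K|P|\le\frac{(r+1)^2}{2\beta}\int_K|P|\,dv,$$
as one sees by expanding it in Legendre polynomials. Hence $\sup_K|B_g-P_r|\le e^{-rI'+o(r)}$ along these $r$. Lemma 4 gives
$$|B_g(v_0)-P_r(v_0)|\le e^{rU'(v_0)+o(r)}\to0.$$
This is impossible, because $B_g(v_0)\le1$ and $P_r(v_0)\to f(v_0)>1$. So every strategy has $L^1$ error greater than $e^{-rI'}$ for all large $r$. Let $s'\downarrow s$. ∎

## VI. Calculation of the Price

We now prove Theorem 1. Write $y=y_r$ and $f=f_*$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$.

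Let $P=B_{g^*}$ have coefficients in $[\varepsilon,1-\varepsilon]$, where $\varepsilon$ may have either sign. By (3) and (4),
$$\int\Delta(v,y)(y-P)\,d\mu=\sum_hm_h(g_h-g_h^*)\ge2\varepsilon\Psi_r.\tag{13}$$

If $\beta\le s$, then $\Delta(v,f(v))=0$ on $K$. Split $y-P=(y-f)+(f-P)$ and use (2). The left side of (13) is then at most $-a\|y-f\|^2+C\|y-f\|\,\|P-f\|$. Therefore
$$a\|y-f\|^2+2\varepsilon\Psi_r\le C\|P-f\|^2,\tag{14}$$
with constants independent of $\varepsilon$ and $P$. A positive $\varepsilon$ bounds the price from above, and a negative $\varepsilon$ bounds it from below.

### A. Collapsed regime

Let $\beta<s'<s$, and suppose that $f$ is holomorphic near $\mathcal X(\beta,s')$. Proposition 5 and (14) give
$$\Psi_r+\|y-f\|^2\le e^{-2rI(\beta,s')+o(r)}.\tag{15}$$
By Proposition 3(b), this hypothesis always holds for $s'$ close to $\beta$. By (2), $\Lambda_r$ is comparable to $\int|y-f|\,d\mu$, which is at most $\|y-f\|$. So $\Psi_r$ and $\Lambda_r$ are exponentially small.

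Under any of (A)–(C), Appendix C shows that $f$ is holomorphic near $\mathcal X(\beta,s)$ itself. We may then let $s'\uparrow s$ in (15), which gives both upper bounds in (10).

Write $I=I(\beta,s)$. Theorem 2(ii) gives
$$\|y-f\|\ge\int|y-f|\,d\mu\ge e^{-rI+o(r)}.$$
This proves the lower bound on $\Lambda_r$.

Finally, apply Proposition 5 with some $s'>s$ close to $s$. The resulting coefficients lie in $[-M,1+M]$ for a fixed $M>0$. Taking $\varepsilon=-M$ in (14) gives
$$2M\Psi_r\ge e^{-2rI+o(r)}-e^{-2rI(\beta,s')+o(r)}.$$
The second term is negligible because $I(\beta,s')>I$. This completes the proof of (10).

### B. Critical regime

Let $\beta=s$ and $\delta=r^{-1/2}$. Extend $f$ to a $C^2$ function on $[-1,1]$ with positive derivative. Let $V=2h/r-1$ be the empirical bias, so that $\mathbb EV=v$ and $\mathbb E(V-v)^2\le\delta^2$. Taylor's formula gives $|\mathbb Ef(V)-f(v)|\le C\delta^2$.

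Let $P^\varepsilon$ have as coefficients the numbers $f(2h/r-1)$, clipped to $[\varepsilon,1-\varepsilon]$. For $v\in K$, put $d=s-|v|$.

- For $\varepsilon=\delta$, clipping changes $f(V)$ by at most $C(|V-v|+C\delta-d)_+$.
- For $\varepsilon=-A\delta$ with $A\ge1$, it changes $f(V)$ by at most $C(|V-v|-d-aA\delta)_+$.

We use the inequality $(t-z)_+\le t^2/(4z)$, valid for $z>0$. It bounds the two expected changes by $C\delta^2/(d+\delta)$ and $C\delta^2/(d+A\delta)$, respectively. Squaring and integrating gives
$$\|P^\delta-f\|^2\le C\delta^3,\qquad\|P^{-A\delta}-f\|^2\le C\delta^4+C\delta^3/A,$$
with $C$ independent of $A$. Hence (14) yields $\Psi_r\le C\delta^2$, and also
$$2A\delta\,\Psi_r\ge a\|y-f\|^2-C\delta^4-C\delta^3/A.\tag{16}$$
It remains to prove that $\|y-f\|^2\ge a\delta^3$. A large fixed $A$ in (16) will then give $\Psi_r\ge a\delta^2$.

Use the variable $\lambda=\log\frac{1+v}{1-v}$, in which $b_h=\binom rhe^{h\lambda}(1+e^\lambda)^{-r}$. The second derivative of $\log(1+e^\lambda)$ is at most $1/4$, so
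$$b_h(\lambda-\delta)^2\le e^{1/4}\,b_h(\lambda)\,b_h(\lambda-2\delta).$$
The polynomial $z=1-y$ has nonnegative coefficients. By Cauchy–Schwarz,
$$z(\lambda-\delta)^2\le e^{1/4}\,z(\lambda)\,z(\lambda-2\delta).\tag{17}$$

Let $\lambda_s$ correspond to $v=s$, and suppose that $\|y-f\|^2\le\kappa^3\delta^3$ with $0<\kappa<1$. Averaging over $\lambda\in[\lambda_s-\kappa\delta,\lambda_s]$, we find a $\lambda$ for which $|y-f|\le C\kappa\delta$ at all three points in (17). Since $1-f$ is comparable to the distance from $\lambda_s$,
$$z(\lambda)\le C\kappa\delta,\qquad z(\lambda-\delta)\ge(a-C\kappa)\delta,\qquad z(\lambda-2\delta)\le C\delta.$$
For a small fixed $\kappa$ this contradicts (17), which proves the claim.

### C. Persistent regime

Let $\beta>s$. Extend $f$ by $0$ below $-s$ and by $1$ above $s$. Then $\Delta(v,f)(y-f)\le0$ on $K$.

Let $P$ have coefficients $f(2h/r-1)$. By Bernstein's approximation theorem, $P\to f$ uniformly. Using (2), and then (13) with $\varepsilon=0$, we get
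$$a\|y-f\|^2\le\int\Delta(v,y)(f-y)\,d\mu\le\int\Delta(v,y)(f-P)\,d\mu\to0.$$
So (4) converges to $\int(f-\frac12)\Delta(v,f)\,d\mu$. By (1) and $S(0)=S(1)$, this is the stated limit. Theorem 1 is proved. ∎

## VII. Conclusions and Outlook

When bettors respond optimally to one another, the price of a long string depends on whether the informed players can neutralize every bias that the prior allows. If they cannot, the price stays positive. If they just can, it falls as $1/r$. If they have room to spare, it falls exponentially. Under any of (A)–(C), the exponent is twice the best achievable bias exponent of a bounded estimator of $f_*$.

One case is incomplete. When none of (A)–(C) holds, we have proved exponential decay, but we have proved (10) only if $f_*$ continues holomorphically to a neighbourhood of $\mathcal X(\beta,s)$. We do not know whether it always does.

For games with more than two outcomes, the natural analogue of $U$ is a plurisubharmonic envelope, for which we have no explicit solution. It would also be interesting to price overlapping strings, and to find the value of a record that is longer than the rivals' by a fixed factor.

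## Appendix A: Calculation of the potential $U$

We prove Proposition 3. Put $v=\sin\zeta$ with $\zeta=\theta+i\eta$. Since $|1\pm\sin\zeta|=\cosh\eta\pm\sin\theta$, we have
$$\Phi=\log\cosh\eta.$$
Fix $(k,p)\in(0,1)^2$, and set
$$\alpha=Z(1),\qquad\gamma=Z(k),\qquad\eta_0=\operatorname{artanh}p,\qquad H=\operatorname{artanh}\omega\ \text{ on }[-k,k].$$
Let $I>0$ be the integral in (9).

### 1. The conformal map

The function $H$ is Hölder continuous and vanishes at $\pm k$. So $Z$ is holomorphic in the lower half-plane and continuous on its closure, with $Z(\infty)=0$. By the Plemelj formula, $\operatorname{Im}Z=H$ on $[-k,k]$. On the rest of the real axis, $Z$ is real and $Z'<0$.

Differentiating $H$ gives $-tH'(t)=G(t^2)/\sqrt{k^2-t^2}$, where
$$G(z)=\frac{(p/k)(1-k^2)\,z}{\sqrt{1-z}\,\big[1-p^2+(p^2/k^2-1)z\big]}.$$
The bracket is positive on $[0,k^2]$, and $G'>0$ there. Integration by parts gives
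$$Z'(\xi)=\frac1\pi\int_{-k}^k\frac{G(t^2)\,dt}{(t^2-\xi^2)\sqrt{k^2-t^2}}.$$
For $|x|<k$, the principal value of $\int_{-k}^k(t-x)^{-1}(k^2-t^2)^{-1/2}dt$ is zero. Hence
$$\operatorname{Re}Z'(x)=\frac1\pi\int_{-k}^k\frac{G(t^2)-G(x^2)}{t^2-x^2}\,\frac{dt}{\sqrt{k^2-t^2}}>0.$$

Thus $\Gamma=Z([-k,k])$ is a symmetric graph over $[-\gamma,\gamma]$. It has height $\eta_0$ and is analytic away from its ends. The map $Z$ sends the extended real line bijectively onto the Jordan curve $\Gamma\cup[-\gamma,\gamma]$.

By the argument principle, $Z$ maps the lower half-plane conformally onto the interior $\Omega^+$ of this curve. By symmetry, the fourth quadrant corresponds to $\theta>0$.

### 2. The function $U$

Use the principal square root in (7). Then $0<\arg\omega<\pi/2$ in the open fourth quadrant. On $\Omega^+$, define
$$U(Z(\xi))=\operatorname{Im}\int_k^\xi\omega\,Z'\,d\xi,\qquad\text{so that}\quad U_\eta+iU_\theta=\omega.$$
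The integrand is bounded near $\pm k$, is $O(|\xi\mp1|^{-1/2})$ near $\pm1$, and is $O(|\xi|^{-2})$ at infinity. So $U$ is continuous up to the boundary. It is harmonic and even in $\theta$. Its boundary behaviour is as follows.

- On $\Gamma$ we have $\omega=\tanh\eta$. Hence $\nabla U=\nabla\Phi$ and $U=\Phi$.
- On $(\alpha,\gamma)$ we have $\omega=i|\omega|$. Hence $U_\eta=0$, and $U$ rises from $-I$ to $0$.
- On $(-\alpha,\alpha)$, $\omega$ is real. Hence $U=-I$.

Let $\Omega$ be the domain enclosed by $\Gamma$ and its mirror image. Extend $U$ evenly in $\eta$, and set $U=\Phi$ outside $\Omega$. By reflection, $U$ is harmonic in $\Omega\setminus[-\alpha,\alpha]$.

The extended $U$ is nondecreasing in $|\theta|$ and in $|\eta|$. In $\Omega\setminus\mathbb R$ it is strictly increasing in $|\theta|$. Moving horizontally to $\partial\Omega$ shows that $U<\Phi$ in $\Omega$. Monotonicity also shows that $\{U<0\}$ is connected.

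Next we check that $U$ is subharmonic. Across $\Gamma$ it is $C^1$, with nonnegative Laplacian on both sides. On $[-\alpha,\alpha]$ it attains its global minimum, so the sub-mean inequality holds there. The two remaining points $\pm\gamma$ are removable.

The maximum principle now gives a comparison rule:

(∗) *If $V$ is subharmonic, $V\le\Phi$ everywhere, and $V\le-I$ on $[-\alpha,\alpha]$, then $V\le U$.*

### 3. The parameters

Put $\ell(t)=\sqrt{(1-t^2)/(1-k^2t^2)}$. Rescaling (7) gives
$$\gamma=\frac2\pi\int_0^1\frac{\operatorname{artanh}(p\ell)}{1-t^2}\,dt,\qquad\alpha=\frac{2k}\pi\int_0^1\frac{\operatorname{artanh}(p\ell)}{1-k^2t^2}\,dt\le k\gamma.$$
By convexity, $p\ell\le\operatorname{artanh}(p\ell)\le\eta_0\ell$. With $\mathsf K,\mathsf E$ the complete elliptic integrals of modulus $k$, this yields
$$p\,\mathsf K\le\frac\pi2\gamma\le\eta_0\,\mathsf K,\qquad pJ\le\frac\pi2(\gamma-\alpha)\le\eta_0J,\tag{A1}$$
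where
$$J=\int_0^1\Big(\frac1{1-t^2}-\frac k{1-k^2t^2}\Big)\ell\,dt=\frac{\mathsf E-(1-k)\mathsf K}k.$$
The function $J$ is positive and continuous, with limits $\pi/2$ at $k=0$ and $1$ at $k=1$.

*Existence.* For fixed $k$, $\gamma$ increases strictly with $p$, starting from $0$. Its limit as $p\to1$ is at least
$$\frac2\pi\int_0^1\frac{\operatorname{artanh}\sqrt{1-t^2}}{1-t^2}\,dt=\frac2\pi\int_0^\infty\frac{z\,dz}{\sinh z}=\frac\pi2.$$
So the equation $\gamma=\arcsin s$ defines a continuous function $p(k)$. Along this curve, $\alpha\to0$ as $k\to0$. As $k\to1$, (A1) gives $p\to0$ and then $\alpha\to\gamma$. Hence (8) has a solution.

*Uniqueness and monotonicity.* Take two parameter pairs with the same $\alpha$, and mark the second with a tilde.

If $\tilde I=I$, then (∗) gives $\tilde U=U$. The pairs then coincide, since the height of $\Omega$ determines $p$, and $U_\eta(0+i0)=p/k$.

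If $\tilde I>I$, we use the invariance of $\Phi$ under real translations. For small $\epsilon>0$, (∗) applies to $\tilde U$ and to its translates by $\pm\epsilon$. It gives
$$\tilde U(\zeta)\le U(\zeta),\qquad\tilde U(\zeta\pm\epsilon)\le U(\zeta).\tag{A2}$$
Hence $\tilde\Omega$ contains $\Omega$ and $\Omega\pm\epsilon$, so $\tilde\gamma>\gamma$.

It follows that $(\alpha,\gamma)$ determines $(k,p)$, and that $I$ increases strictly with $\gamma$. By invariance of domain, $(k,p)$ depends continuously on $(\alpha,\gamma)$. The integrand of (9) is $O((1-\xi)^{-1/2})$, locally uniformly in $(k,p)$. So $I$ is continuous.

*Near the transition.* By (A1), $p\to0$ whenever $\gamma-\alpha\to0$. If $\gamma$ is fixed, (A1) also forces $k\to1$, and so $\gamma-\alpha\sim2p/\pi$.

On the imaginary axis we have $p\le\omega\le p/k$. Integrating $U_\eta$ from $0$ to $i\eta_0$ gives
$$p\eta_0\le I+\log\cosh\eta_0\le p\eta_0/k.$$
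Thus $I\sim p^2/2\sim\pi^2(\gamma-\alpha)^2/8$. Since $I_{\rm Ch}\sim(s-\beta)^2/[2(1-s^2)]$, this proves (11).

### 4. The sets $\mathcal D$ and $\mathcal X$

Under (8) we have $\gamma<\pi/2$, so the sine is conformal near $\overline\Omega$. Transfer $\Omega$ and $U$ to the $v$-plane, keeping $U=\Phi$ outside $\Omega$. This proves part (a). On $\Omega$ we have $|\operatorname{Im}v|\le\sinh\eta_0$, which tends to zero with $\gamma-\alpha$.

To prove that $\mathcal X\subset\{|v|\le s\}$, follow a circle $v=|v|e^{it}$ with $0<t<\pi/2$. Then
$$dU/dt=\operatorname{Re}(\omega\tan\zeta),$$
where we set $\omega=\tanh\eta$ outside $\Omega$. The number $\tan\zeta$ lies in the open first quadrant, so $dU/dt>0$ outside $\Omega$.

On $\Omega^+\cap\{\theta>0\}$, the function $\arg\omega+\arg\tan\zeta$ is positive, bounded and harmonic. It equals $\pi/2$ on $(\alpha,\gamma)$. On the rest of the boundary $\arg\omega=0$, so it is at most $\pi/2$ there, apart from finitely many exceptional points. By the maximum principle it is at most $\pi/2$ inside. Hence $dU/dt\ge0$.

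A circle of radius greater than $s$ starts outside $\overline\Omega$, at a point where $U\ge0$. So $U>0$ at all its nonreal points. This completes part (b).

For part (c), let $s<\tilde s$. A nonreal point $\zeta$ of $\mathcal X$ lies in $\Omega\subset\tilde\Omega$, and we may assume $\theta\ge0$. Strict monotonicity and (A2) give
$$\tilde U(\zeta)<\tilde U(\zeta+\epsilon)\le U(\zeta)\le0.$$
The real points of $\mathcal X$ lie in $(-\tilde s,\tilde s)$. Hence $\mathcal X\subset\tilde{\mathcal D}$.

Finally, (∗) gives $U-(\tilde I-I)\le\tilde U$. Therefore
$$\tilde{\mathcal X}\subset\{|v|\le\tilde s,\ U\le\tilde I-I\}.$$
These compact sets decrease to $\mathcal X$ as $\tilde s\downarrow s$. ∎

## Appendix B: Construction of the approximating polynomials

We prove Proposition 5 using the following form of Hörmander's theorem [16]. *If $\varphi$ is subharmonic on $\mathbb C$ and $\int|\psi|^2e^{-\varphi}\,dA<\infty$, then $\bar\partial w=\psi$ has a solution with*
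$$\int\frac{|w|^2e^{-\varphi}}{(1+|v|^2)^2}\,dA\le\int|\psi|^2e^{-\varphi}\,dA.$$

### 1. The polynomial

Choose a smooth function $\chi$ supported in a small neighbourhood of $\mathcal X$, inside both the unit disc and the domain of $f$. We require that
$$\chi=1\text{ near }\mathcal X,\qquad0\le\chi\le1\text{ on }\mathbb R,\qquad|\bar\partial\chi|\le C|\operatorname{Im}v|^6.$$
To construct it, start with a real cutoff $\chi_0(x+it)$ that is independent of $t$ for small $|t|$. Then add $\sum_{j=1}^6(it)^j\chi_0^{(j)}(x)/j!$, multiplied by a narrow bump function of $t$ that equals $1$ near $0$.

Put $W=\chi\cdot(f-\frac12)$. The support of $\bar\partial W$ is compact and disjoint from $\mathcal X$. Near its real points we have $U=\Phi$, and at its other points $U>0$. So $U\ge a|\operatorname{Im}v|^2$ on this support, and
$$\int|\bar\partial W|^2e^{-2rU}\,dA\le Cr^{-6}.$$
Hörmander's theorem with $\varphi=2rU$ gives $w$ with $\bar\partial w=\bar\partial W$ and
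$$\int\frac{|w|^2e^{-2rU}}{(1+|v|^2)^2}\,dA\le Cr^{-6}.\tag{B1}$$
The function $Q=W-w$ is entire. Since $U=\log|v|+O(1)$ at infinity, (B1) forces $Q$ to be a polynomial of degree at most $r$.

### 2. Pointwise bounds

Let $B$ be the disc of radius $1/r$ about $v$. Subtract from $w$ the Cauchy transform of $\mathbf 1_B\,\bar\partial W$, and apply the mean value inequality. This gives
$$|w(v)|\le Cr\,\|w\|_{L^2(B)}+Cr^{-1}\sup_B|\bar\partial W|.\tag{B2}$$
For $v\in K$ and large $r$, the last term vanishes, and $U\le-I+o(1)$ on $B$. Hence
$$\sup_K|w|\le e^{-rI+o(r)}.\tag{B3}$$

We also claim that
$$|w|\le Cr^{-2}e^{r\Phi}\quad\text{on }\mathbb C.\tag{B4}$$
For $|v|\le3$, the first term in (B2) obeys this bound by (B1), because $U\le\Phi$ and $\Phi$ is Lipschitz. The second term obeys it because $(|\operatorname{Im}v|+1/r)^6\le Cr^{-3}e^{r\Phi(v)}$.

For $|v|\ge3$, apply the mean value inequality to $v^{-r}w(v)$, which is holomorphic in the coordinate $1/v$. The measure $(1+|v|^2)^{-2}dA$ is invariant under inversion, and $\Phi(v)-\log|v|=\Phi(1/v)$. The same bound follows.

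### 3. The coefficients

Let $q_h$ be the coefficients of $Q$. We show that, uniformly in $h$,
$$q_h=W(2h/r-1)+O(r^{-1/2}).\tag{B5}$$
For $h=0$ and $h=r$ this follows from (B4), since $q_0=Q(-1)$ and $q_r=Q(1)$.

Otherwise, put $t=h/r$ and
$$z_\vartheta=1-t+te^{i\vartheta},\qquad v_\vartheta=\frac{te^{i\vartheta}-(1-t)}{z_\vartheta}.$$
Then
$$v_0=2t-1,\qquad e^{\Phi(v_\vartheta)}=1/|z_\vartheta|,\qquad b_j(v_\vartheta)\,z_\vartheta^r=b_j(v_0)\,e^{ij\vartheta}.$$
Fourier inversion gives
$$\big[q_h-W(v_0)\big]\,b_h(v_0)=\frac1{2\pi}\int_{-\pi}^\pi\big[W(v_\vartheta)-W(v_0)-w(v_\vartheta)\big]z_\vartheta^r\,e^{-ih\vartheta}\,d\vartheta.$$
By (B4), the term containing $w$ contributes $O(r^{-2})$.

On the contour, $|1+v|/|1-v|=t/(1-t)$. So $W$ vanishes on the whole contour unless $t$ lies in a fixed compact subinterval of $(0,1)$. For such $t$,
$$|W(v_\vartheta)-W(v_0)|\le C|\vartheta|,\qquad|z_\vartheta|\le e^{-a\vartheta^2}.$$
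The terms containing $W$ therefore contribute $O(1/r)$. Stirling's formula gives $b_h(v_0)\ge ar^{-1/2}$, and (B5) follows.

Let $P_r$ have coefficients $\frac12+\operatorname{Re}q_h$. On $[-s,s]$ we have $P_r-f=-\operatorname{Re}w$. So (B3) gives the error bound on $K$, and (B4) gives convergence on $[-s,s]$.

By (B5), each coefficient is within $O(r^{-1/2})$ of a convex combination of $\frac12$ and a value of $f$ on $\mathbb R\cap\operatorname{supp}\chi$. The coefficients are therefore bounded. If $0<f<1$ on $[-s,s]$ and the support of $\chi$ is chosen small enough, they lie in $[\varepsilon,1-\varepsilon]$ for large $r$. ∎

## Appendix C: Analytic continuation of $f_*$

We show that each of (A)–(C) makes $f_*$ holomorphic near $\mathcal X(\beta,s)$. Under (C) this follows from Proposition 3(b), since $f_*$ is analytic near $[-s,s]$. Under (A) or (B), we continue $f_*$ to a neighbourhood of the whole disc $\{|v|\le s\}$.

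Write $x=(1+u)/2$, so that $u=c(2y-1)$. From $(1-u)F(x)=2(1-x^N)$ we obtain
$$F(x)=\sum_jA_ju^j,\qquad A_j=2\,\mathbb P\{\mathrm{Bin}(N,\tfrac12)>j\}.$$
Let $F_{\rm e}$ and $F_{\rm o}$ be the even and odd parts in $u$. Then $\tau(y)=T(u)$, where $T=F_{\rm o}/F_{\rm e}$. The $A_j$ are nonincreasing, so $s=T(c)\le c$. It suffices to invert $T$.

*Condition (A).* Monotonicity of the $A_j$ gives
$$(1-u^2)F_{\rm e}=A_0\,[1-R_0(u^2)],\qquad(1-u^2)F_{\rm o}=A_1u\,[1-R_1(u^2)].$$
Here $R_0$ and $R_1$ have no constant term, and each has nonnegative power-series coefficients summing to one. So $T$ is holomorphic in the unit disc, and its only zero there is a simple one at the origin. Moreover,
$$\min_{|u|=1/2}|T|\ge\frac3{10}\,\frac{A_1}{A_0},\qquad s\le\frac c{1-c^2}\,\frac{A_1}{A_0}\le\frac4{15}\,\frac{A_1}{A_0}.$$
By Rouché's theorem, $T(u)=v$ has exactly one root in $|u|<1/2$ whenever $|v|<\frac3{10}A_1/A_0$. This root is simple, so it is holomorphic in $v$. It agrees with the real inverse on $[-s,s]$.

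*Condition (B).* Multiplying the equation $\Delta=0$ by $-2x(1-x)$ gives
$$u-v-\big[x^{N+1}-(1-x)^{N+1}\big]+v\big[x^{N+1}+(1-x)^{N+1}\big]=0.$$
The two brackets are twice the odd and even parts of $((1+u)/2)^{N+1}$, which has nonnegative power-series coefficients.

Let $|u|=(1+c)/2$ and $|v|\le c$. The two bracketed terms then have total modulus at most $2\big(\frac{3+c}4\big)^{N+1}$. By (B), this is less than $(1-c)/2\le|u-v|$. The strict inequality persists for $|v|$ slightly larger than $c$.

Rouché's theorem again gives a unique root in $|u|<(1+c)/2$. It is holomorphic in $v$ and agrees with the real inverse on $[-s,s]$. ∎
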